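\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}
\newcommand{\bW}{\mathbf W}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\bg}{\mathbf g}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
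\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\hq}{\widehat q}
\newcommand{\hR}{\widehat R}
\newcommand{\hV}{\widehat V}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Optimal Control of False Discoveries in Polynomial Time Under Arbitrary Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a genome-wide association study the test statistics have a known correlation matrix with no particular structure, and the aim is to find the few variants that affect the trait. The best procedure ranks the variants by their posterior probabilities given all the statistics, but these are sums over exponentially many configurations. Efficient procedures have been shown to be optimal only for special correlation structures. We prove that no structure is needed. For rare, weak and randomly placed effects with a known prior, we give a polynomial-time procedure that works for every correlation matrix, singular or not. It recovers the posterior probabilities with negligible error outside a set of sparsity and strength exponents of arbitrarily small area. At all exponents it controls the false discovery proportion (FDP) with probability tending to one. Outside the exceptional set it also estimates the realized FDP, and it matches the power of any procedure run at a smaller level with unlimited computation. For every sequence of designs, almost full recovery is possible in polynomial time throughout the interior of the region where it is possible at all. The procedure applies principal factor approximation repeatedly to a reweighted design, while synthetic signals are added to the data and gradually withdrawn.
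\end{abstract}

\section{Introduction}
Large-scale testing problems in genetics and elsewhere involve thousands of correlated statistics. Correlation raises two questions. The first is how to keep the errors under control, and the second is how to use the correlation to make as many true discoveries as the data allow.

Much is known about the first question. The false discovery rate of Benjamini \& Hochberg (1995) can be controlled under any dependence at a logarithmic cost (Benjamini \& Yekutieli 2001), and the cost can be reduced when the covariance is known (Barber \& Cand\`es 2015; Fithian \& Lei 2022). Efron (2007) showed that correlation makes the realized false discovery proportion highly variable. Han, Gu \& Fan (2010) and Fan, Han \& Gu (2012) observed that in an association study the covariance of the statistics is the known sample correlation matrix of the genotypes, which can be arbitrary. They introduced principal factor approximation (PFA) to estimate the FDP of the marginal tests.

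Han, Gu \& Fan (2010) end by raising the second question. They ask for a procedure that is optimal under arbitrary dependence, and suggest successive conditioning as a way to obtain one. They also point out that their analysis is marginal, whereas the variants that contribute to a trait have to be found jointly. The form of an optimal procedure is known: it ranks hypotheses by their posterior probabilities given all the data (Sun \& Cai 2009; Heller \& Rosset 2021). The difficulty is computational. Sun \& Cai (2009) overcome it for hidden Markov models. Optimality results for sparse regression require a Gram matrix that is sparse or can be made sparse (Ji \& Jin 2012; Ke, Jin \& Fan 2014). Without some restriction one might expect the task to be intractable, since sparse regression with a worst-case design and a worst-case support has a gap between statistical and computational limits (Zhang, Wainwright \& Jordan 2014).

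This paper shows that the restriction on the design can be dropped when the support is random. We observe
\begin{equation*}
\bZ\sim N(\bSigma\bbeta,\bSigma),
\end{equation*}
where $\bSigma$ is any known $p\times p$ correlation matrix. About $p^{1-\vt}$ coordinates of $\bbeta$ are nonzero, and their size is of order $\sqrt{2r\log p}$. We construct a polynomial-time procedure, called successive principal factor approximation (SPFA). Its excess risk over the Bayes rule, integrated over $(\vt,r)$, is arbitrarily small, uniformly over all $\bSigma$. The comparison is with the Bayes rule for the same $\bSigma$, and no constant or logarithmic factor is lost.

We never compute the Bayes risk. Instead we reveal the data gradually and maintain weights on the candidate effects. At each step we remove the principal factors of the weighted design and update the weights from what remains. The energy of the true effects outside the removed factors then plays two roles. It is the rate at which our weights improve, and it bounds the rate at which any method can acquire information. The synthetic signals supply the independence needed to make both statements rigorous.

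Section 2 describes the model. Section 3 presents the procedure and the main theorems, and Section 4 applies them to control of the FDP. Section 5 discusses limitations. The proofs are in the Appendix.

\section{Motivation of the Study}
Let $\bX$ be a fixed $n\times p$ genotype matrix whose columns satisfy $\|\bX_j\|\le1$, and let the phenotype follow
\begin{equation}\label{model}
\bY=\bX\bbeta+\bxi,\qquad \bxi\sim N(0,\bI_n).
\end{equation}
Nothing else is assumed about $n$ or $\bX$. With standardized columns, $\bSigma=\bX^T\bX$ is the sample correlation matrix, and $\bZ=\bX^T\bY\sim N(\bSigma\bbeta,\bSigma)$ is the vector of marginal statistics. If only $\bZ$ and $\bSigma$ are available, we take $\bX=\bSigma^{1/2}$ and reconstruct $\bY$ from $\bZ$, filling the null space with independent noise. We test
\begin{equation*}
H_{0j}:\ \beta_j=0\quad\text{vs}\quad H_{1j}:\ \beta_j\ne0,\qquad j=1,\dots,p.
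\end{equation*}
The mean model $\bZ\sim N(\bmu,\bSigma)$ is also covered when the diagonal of $\bSigma^{-1}$ is bounded by a constant $C_0$. In that case take $\bY=\bSigma^{-1/2}\bZ$, $\bX=(C_0\bSigma)^{-1/2}$ and $\bbeta=C_0^{1/2}\bmu$.

We use the rare and weak calibration of Donoho \& Jin (2004). For $\vt\in(0,1)$ and $r>0$, put
\begin{equation*}
\pi=p^{-\vt},\qquad k=p\pi,\qquad T=2r\log p.
\end{equation*}
Fix a finite set $\mathcal A\subset[-1,1]\setminus\{0\}$ of relative effect sizes, with probabilities $g_a>0$. An \emph{effect} is a pair $u=(j,a)$. Write $m_u=g_a/p$ and $\bx_u=a\bX_j$. The prior is
\begin{equation}\label{prior}
N_u\sim\mathrm{Poisson}(km_u)\ \text{independently},\qquad \beta_j=\sqrt T\sum_{a\in\mathcal A}aN_{(j,a)}.
\end{equation}
Thus the $\beta_j$ are independent, and each is within total variation distance $O(\pi^2)$ of the usual two-groups prior with non-null probability $\pi$. The Poisson form is convenient because adding independent effects gives a model of the same kind. The prior is known to the Bayes rule and to our procedure. Probabilities are taken over $\bbeta$, $\bxi$ and any auxiliary randomization.

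Let $q_u=E(N_u\mid\bY)$. The sums $q_{j\cdot}=\sum_aq_{(j,a)}$ equal the posterior probabilities $P(\beta_j\ne0\mid\bY)$, up to an expected total error $p\pi^2=o(k)$. For an estimator $\hq=(\hq_u)$ define
\begin{equation*}
\cR(\hq;\vt,r)=k^{-1}\sum_uE(\hq_u-N_u)^2,\qquad \cR^*(\vt,r)=\cR(q;\vt,r)\in[0,1].
\end{equation*}
The regret is the distance to the exact posterior:
\begin{equation}\label{regret}
\Reg(\vt,r)=\cR(\hq;\vt,r)-\cR^*(\vt,r)=k^{-1}\sum_uE(\hq_u-q_u)^2.
\end{equation}
The next example shows what an optimal procedure has to cope with.

\textbf{Example 1: [Joint Tagging]} Arrange $p=H^2$ variants in a square. Let the column for cell $(i,l)$ be $(\mathbf e_i+\mathbf e'_l+\mathbf e''_{il})/\sqrt3$, where all these vectors are orthonormal. Take $\mathcal A=\{1\}$ and $1/2<\vt<3/4$. The number of rows containing two effects is of order $k^2/H$. Hence an order of $k^3/H\gg k$ null statistics have the same mean $\sqrt T$ as a typical non-null statistic, and marginal thresholding fails for every $r$. Removing the $2H-1$ large principal factors leaves a nearly orthogonal design with squared column norms close to $1/3$, for which thresholding needs $r>3\vt$. It is better to locate the occupied rows and columns first and then to test only their intersections. This leaves about $k^2p^{-r/3}$ false discoveries, so it succeeds as soon as $r>3(1-\vt)$. Here the large factors are both the source of the false associations and a source of information.

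\section{Estimating the Posterior Probabilities}
It helps to let the number of effects and the amount of data vary. Write $\bx(N)=\sum_uN_u\bx_u$. In the model $\cM(\kappa,t)$ the counts $N_u$ are independent Poisson variables with means $\kappa m_u$, and we observe
\begin{equation}\label{path}
\by_t=t\,\bx(N)+\bW_t,
\end{equation}
where $\bW$ is a standard Brownian motion in $\mathbb R^n$ independent of $N$. The endpoint $\by_t$ is sufficient for the path up to time $t$. Our data $\by=\sqrt T\,\bY$ follow $\cM(k,T)$.

\subsection{Successive Approximation by Principal Factors}
The first stage takes an observation $\by$ from $\cM(\kappa,T)$ and returns a probability vector $w$ on the effects. Put
\begin{equation*}
M=\Big\lceil\frac{4T}{\log T}\Big\rceil,\qquad \Delta=\frac TM,\qquad \theta=\frac1\Delta,\qquad \eta=\frac{e^{-\Delta}}{\Delta^2},\qquad \kappa_i=\kappa\,\theta^{\,i-M}\quad(0\le i\le M).
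\end{equation*}
Add an independent Brownian bridge to $(t/T)\by$. This produces a path with the law (\ref{path}). Next draw independent synthetic counts $A^1,\dots,A^M$, where $A^i_u$ is Poisson with mean $(\kappa_{i-1}-\kappa_i)m_u$. The working data for step $i$ are
\begin{equation}\label{working}
\bY_i=\by_{i\Delta}-\by_{(i-1)\Delta}+\Delta\Big\{\sum_{l>i}\bx(A^l)-\frac{\theta}{1-\theta}\bx(A^i)\Big\}.
\end{equation}
One layer of synthetic effects is withdrawn at each step. The effects that remain, including the real ones, are then a fresh random sample of those present one step earlier.

Let $\bGamma(w)=\sum_uw_u\bx_u\bx_u^T$ and start from $w^0=m$. For $i=1,\dots,M$ do the following.
\begin{itemize}
\item Let $V_i$ be the span of the eigenvectors of $\kappa_{i-1}\bGamma(w^{i-1})$ and of $\kappa_{i-1}\bGamma(m)$ whose eigenvalues exceed $\eta$. Let $\bP_i$ be the orthogonal projection onto $V_i^\perp$.
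\item Compute $\ell_{iu}=\ip{\bP_i\bx_u}{\bY_i}-\Delta\|\bP_i\bx_u\|^2/2$, and let $[\ell_{iu}]$ be the nearest point of $[-\Delta,\Delta]$.
\item Set $w^i_u=w^{i-1}_u\exp([\ell_{iu}])/H_i$, where $H_i$ makes the weights sum to one.
\end{itemize}
The output is $w=w^M$. We compare it with the posterior $q_u=E(N_u\mid\by)$ through the logarithmic scores
\begin{equation*}
S(\kappa,T)=\frac1\kappa E\sum_uN_u\log\frac{w_u}{m_u},\qquad S^*(\kappa,T)=\frac1\kappa E\sum_uN_u\log\frac{q_u}{\kappa m_u}.
\end{equation*}

\begin{theorem}\label{t1}
There are absolute constants $C$ and $T_0$ with the following property. For any finite family of vectors with $\|\bx_u\|\le1$, any positive probability vector $m$, and any $T\ge T_0$, $\kappa_*\ge T$ and $L>0$,
\begin{equation*}
\frac1L\int_{\kappa_*}^{\kappa_*e^L}\big\{S^*(\kappa,T)-S(\kappa,T)\big\}\frac{d\kappa}{\kappa}\le C\Big\{\frac{T}{\sqrt{\log T}}+\frac{T^2\log\log T}{L\log T}\Big\}.
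\end{equation*}
Moreover $S\le S^*$, and for every $x>0$,
\begin{equation}\label{tail}
\frac1\kappa E\sum_uN_u\,I(q_u\ge e^x\kappa w_u)\le\frac{S^*(\kappa,T)-S(\kappa,T)+1}{x}.
\end{equation}
\end{theorem}

When $T$ and $L$ are of order $\log p$, the first bound is $o(\log p)$. So for most sparsity exponents, all but a vanishing fraction of the true effects satisfy $\kappa w_u\ge p^{-o(1)}q_u$.

\subsection{From Weights to Probabilities}
A factor $p^{o(1)}$ is too large for control of the FDP, and the second stage removes it. Fix a small $\eps>0$ and put
\begin{equation*}
\zeta=\eps^2,\qquad\nu=\eps^3,\qquad\gamma=\eps^5,\qquad T'=(1-\eps)T.
\end{equation*}
The complete SPFA procedure has four steps.

\textbf{Step 1.} Project $\bY$ and the columns of $\bX$ onto the orthogonal complement of the left singular vectors of $\bX$ whose squared singular values exceed $p^{\vt-\zeta/2}$. This gives a model of the form (\ref{model}) with a design $\widetilde\bX$. In the remaining steps $\bx_u$ and $\by$ refer to the projected model.

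\textbf{Step 2.} Draw $z$ uniformly from $[\zeta,2\zeta]$ and put $K=kp^z$. A \emph{degraded copy} of $\by$ is
\begin{equation}\label{degrade}
\by'=(1-\eps)\by+\sqrt{\eps T'}\,\bxi'+T'\bx(A),
\end{equation}
where $\bxi'$ is standard normal and the $A_u$ are Poisson with means $(K-k)m_u$, all independent. It follows $\cM(K,T')$ with counts $N'=N+A$. Let $w$ be the output of Section 3.1 for $\by'$, with parameters $(K,T')$. Define
\begin{gather*}
F_u(\by')=P(Kw_u\ge p^{-\gamma}\mid\by'),\qquad h_u(\by)=E\{F_u(\by')\mid\by\},\\
a_u=EF_u(\by'),\qquad a_{uv}=EF_u(\by'+T'\bx_v).
\end{gather*}
Thus $a_u$ is the chance that $u$ receives a large weight, and $a_{uv}$ is the same chance when the effect $v$ is inserted. Estimate each of $a_u$, $a_{uv}$ and $h_u(\by)$ from $p^5$ simulations. Only the last of these involves the observed data.

\textbf{Step 3.} Form the set of detectable effects and, for each of them, the block of effects that can trigger it:
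\begin{equation*}
J=\{u:\ \widehat a_u\le Kp^{2\gamma-1},\ \widehat a_{uu}\ge\eps\},\qquad B_u=\{v:\ \widehat a_{uv}\ge p^{-\nu}\}.
\end{equation*}

\textbf{Step 4.} For $u\in J$ let
\begin{equation*}
Q_u(\by,t)=\frac{m_u\exp(\ip{\bx_u}{\by}-t\|\bx_u\|^2/2)}{\sum_{v\in B_u}m_v\exp(\ip{\bx_v}{\by}-t\|\bx_v\|^2/2)}.
\end{equation*}
This is the posterior probability of $u$ in a model that has exactly one effect, known to lie in $B_u$. With $\bar\bx=\sum_vm_v\bx_v$, report
\begin{equation}\label{estimator}
\hq_u=I\big(\widehat h_u\ge p^{-\gamma}\big)\,Q_u(\by-Tk\bar\bx,T)\quad\text{for }u\in J,\qquad \hq_u=0\quad\text{for }u\notin J.
\end{equation}

The procedure makes $O(p^6)$ calls to the first stage, each with $O(\log p)$ spectral decompositions. Its running time, counted in real arithmetic operations and random draws, is bounded by a polynomial in $n$ and $p$ that does not depend on $\eps$.

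\subsection{Asymptotic Justification}
Let $\cK$ be a compact rectangle in $(0,1)\times(0,\infty)$. From now on $\eps$ is fixed and smaller than a constant depending on $\cK$. Constants $C$ may depend on $\cK$ and $(g_a)$ but not on $\eps$. Every $o(\cdot)$ term, as $p\to\infty$, is uniform in $n$, in $\bX$ and in $(\vt,r)\in\cK$.

\begin{theorem}\label{t2}
For every design and every $(\vt,r)\in\cK$, the estimator (\ref{estimator}) satisfies
\begin{equation}\label{oracle}
\cR(\hq;\vt,r)\le\frac1{\eps^2}\int_{\eps^2}^{2\eps^2}\cR^*\big(\vt-z,(1-\eps)r\big)\,dz+2\eps+o(1),
\end{equation}
where $\cR^*$ is the Bayes risk for the same design. Consequently,
\begin{equation}\label{main}
\limsup_{p\to\infty}\ \sup_{n,\bX}\ \iint_{\cK}\frac1k\sum_uE(\hq_u-q_u)^2\,d\vt\,dr\le C\eps.
\end{equation}
\end{theorem}

By Markov's inequality, the regret exceeds $\sqrt\eps$ only on a set of area $O(\sqrt\eps)$. This set may depend on the design. If $\eps$ decreases slowly enough with $p$, the integral in (\ref{main}) tends to zero. Inequality (\ref{oracle}) also locates the exceptions. They occur only where a small change of exponents causes a substantial change in the Bayes risk.

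Say that \emph{almost full recovery} is possible if some estimator of $\bbeta$ has $o(k)$ incorrect coordinates in expectation. This is equivalent to $\cR^*\to0$. In one direction we round $q_u$ to the nearest integer. In the other we read off $N$ from the estimate of $\bbeta$, noting that variants with several effects contribute $O(p\pi^2)$ to the squared error. Applying dominated convergence in (\ref{oracle}) gives the following.

\begin{corollary}
Take any sequence of designs, and suppose that almost full recovery is possible throughout a neighborhood of $(\vt,r)$. Then $\limsup_p\cR(\hq;\vt,r)\le2\eps$ for all small $\eps$. Hence SPFA, with $\eps$ decreasing slowly enough, achieves almost full recovery at $(\vt,r)$ in polynomial time.
\end{corollary}

In Example 1, SPFA therefore succeeds whenever $r>3(1-\vt)$, although it is told nothing about rows and columns. We do not expect that the exceptional set can be removed altogether.

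\textbf{Example 2: [Gaussian Design]} For designs with independent Gaussian entries, efficient algorithms are believed to be suboptimal in a range where $n$ is within logarithmic factors of $k$ (Barbier \& Krzakala 2017; Gamarnik \& Zadik 2022). If $n=p^{b+o(1)}$, this range lies on the line $\vt=1-b$. Theorem \ref{t2} shows that no design can enlarge such a line into a region of positive area.

Besides Theorem \ref{t1}, the proof of Theorem \ref{t2} uses two propositions. The first says that the factors discarded in Step 1 would be of no use if there were slightly more effects.

\begin{proposition}\label{p1}
Let $\widetilde\cR^*$ be the Bayes risk for the design $\widetilde\bX$ of Step 1. Then
\begin{equation*}
\frac1\zeta\int_\zeta^{2\zeta}(\widetilde\cR^*-\cR^*)\big(\vt-z,(1-\eps)r\big)\,dz=o(1).
\end{equation*}
\end{proposition}

The second says that $\hq_u$ agrees with an oracle who knows every effect outside a small block. For a set $B$, write $N(B)=\sum_{v\in B}N_v$ and $N_{B^c}=(N_v)_{v\notin B}$.

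\begin{proposition}\label{p2}
Condition on $z$ and on the estimates $\widehat a_u,\widehat a_{uv}$, and suppose that all of them have error at most $p^{-2}$. For large $p$, every $u\in J$ satisfies $u\in B_u$ and $|B_u|\le p^{3\nu}$. Moreover, uniformly in $z$ and $u\in J$,
\begin{equation*}
E|\hq_u-q^*_u|=o(\pi),\qquad\text{where}\quad q^*_u=E\{N_u\mid\by,\,N_{B_u^c},\,N(B_u)\}.
\end{equation*}
\end{proposition}

\subsection{Relation with Other Methods}
Han, Gu \& Fan (2010) remove the principal factors once, so that the remaining noise is weakly dependent. Step 1 is the regression counterpart of this device. The first stage differs in that the factors are recomputed from weights that depend on the data. A direction is used until the weights concentrate along it, and only then removed.

Ji \& Jin (2012), Jin, Zhang \& Zhang (2014) and Ke, Jin \& Fan (2014) obtain optimal phase diagrams for rare and weak effects when the Gram matrix is sparse, or becomes sparse after linear filtering. Ke \& Yang (2017) combine factor removal with local screening when it is the sum of a low-rank and a sparse matrix. These papers describe error exponents on a finer scale than $o(k)$ and require less knowledge of the prior, so their results are not contained in ours. Cand\`es \& Plan (2009) treat random supports for incoherent designs. Ghosh \& Chakrabarti (2026) study the full Bayes oracle in the mean model under one-factor dependence. The posterior samplers of Yang, Wainwright \& Jordan (2016) and Kumar et al.\ (2025, 2026) give more than marginal probabilities, but under assumptions on the design. The formula for $Q_u$ is the single-effect posterior that Wang et al.\ (2020) use as a building block for fine mapping.

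The closest result that holds for every design is due to Chandrasekaran, Meka \& Stavropoulos (2025). They show that, with a random support, small prediction error is attainable in polynomial time from a number of observations polynomial in $k$ and $\log p$. Their coefficients may be arbitrary. They do not address the support, and their bound exceeds the statistical limit by a power of $k$. Theorem \ref{t2} assumes a prior on the coefficients, and it attains the statistical limit for the support itself.

Several ideas in the proofs come from elsewhere. Reweighting along a Brownian path is the stochastic localization of Eldan (2013). The upper bound on information uses the identity of Guo, Shamai \& Verd\'u (2005), in the spirit of the area theorems of coding theory (M\'easson et al.\ 2009). Adding synthetic effects resembles sprinkling in percolation. The estimate (\ref{levelone}) is a simple relative of the inequalities of Keevash et al.\ (2024) for functions that no single coordinate can boost.

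\section{Optimal Control of FDP}
Let $\hq_{j\cdot}=\sum_a\hq_{(j,a)}$. For a set $R$ of rejected hypotheses define
\begin{equation*}
V(R)=\#\{j\in R:\beta_j=0\},\qquad \FDP(R)=\frac{V(R)}{|R|\vee1},\qquad \hV(R)=\sum_{j\in R}(1-\hq_{j\cdot}),
\end{equation*}
and let $\Pow(R)=k^{-1}E\{|R|-V(R)\}$ be the power.

Fix levels $0<\alpha'<\alpha<1$ and put $\alpha''=(\alpha+\alpha')/2$. Rank the variants by decreasing $\hq_{j\cdot}$. Let $\hR$ be the longest initial segment with $\hV(\hR)\le\alpha''|\hR|$, replaced by the empty set if it has fewer than $\eps k$ elements. For the benchmark, fix any sequence $\delta_p\to0$. Let $\Pow^*$ be the supremum of the power over all procedures with $P(\FDP>\alpha')\le\delta_p$. These procedures may use $\bX$, the prior and unlimited computation. In this section $C$ may also depend on $\alpha$ and $\alpha'$.

\begin{theorem}\label{t3}
Uniformly over all designs and all $(\vt,r)\in\cK$,
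\begin{itemize}
\item[(a)] $P\{\FDP(\hR)>\alpha\}=o(1)$;
\item[(b)] $k^{-1}E|\hV(\hR)-V(\hR)|\le C\sqrt{\Reg(\vt,r)}+o(1)$;
\item[(c)] $\Pow^*-\Pow(\hR)\le\eps+C\sqrt{\Reg(\vt,r)}+o(1)$.
\end{itemize}
The integrals over $\cK$ of the right-hand sides of (b) and (c) are at most $C\sqrt\eps+o(1)$.
\end{theorem}

Part (a) has no exceptional set. At exceptional exponents the procedure may lose power, but it remains valid.

\section{Discussion}
For randomly placed rare and weak effects, arbitrary covariance dependence is no obstacle to computing an optimal testing procedure, outside a set of exponents of negligible area. The procedure combines two ideas of Han, Gu \& Fan (2010): principal factors and successive conditioning.

The result has limits. The prior is known and has finitely many effect sizes, and the guarantees are averaged over it. The convergence in Theorem \ref{t1} is slow, and the simulations in Step 2 make the polynomial too large for practical use. We make no claim about numerical performance. The bound on the column norms is automatic in the regression model, but in the mean model it excludes covariance matrices whose inverse has an unbounded diagonal. That case, and adaptation to an unknown prior in polynomial time, are not settled here.

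\section{Appendix}
We repeatedly use the Poisson identity
\begin{equation}\label{mecke}
E\{N_uG(N)\}=\kappa m_u\,EG(N+1_u),
\end{equation}
where $1_u$ adds one to the count at $u$. The following three lemmas collect known facts. In the model $\cM(\kappa,t)$, let $\mathcal I(\kappa,t)$ be the mutual information between $N$ and $\by_t$, and let
\begin{equation*}
\cE(\kappa,t)=\kappa^{-1}E\big\|\bx(N)-E\{\bx(N)\mid\by_t\}\big\|^2.
\end{equation*}
The function $\cE$ takes values in $[0,1]$ and is nonincreasing in $t$.

\begin{lemma}\label{l1}
We have $\mathcal I(\kappa,T)=\int_0^\kappa S^*(\kappa',T)\,d\kappa'$ and $S^*(\kappa,T)\le\frac12\int_0^T\cE(\kappa,t)\,dt$.
\end{lemma}

\noindent\textbf{Proof:} Let $f$ be the density of $\by=\by_T$. By (\ref{mecke}), $q_u=\kappa m_uf(\by-T\bx_u)/f(\by)$, and hence
\begin{equation*}
S^*(\kappa,T)=\sum_um_u\,E\log\frac{f(\by)}{f(\by+T\bx_u)}.
\end{equation*}
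The $u$th expectation is the Kullback--Leibler divergence of $\by+T\bx_u$ from $\by$. Increasing $\kappa$ adds an independent vector to both, so $S^*$ is nonincreasing in $\kappa$. Also $\partial_\kappa f=\sum_um_u\{f(\cdot-T\bx_u)-f\}$. Thus the derivative in $\kappa$ of the entropy of $\by$ is $-\int(\partial_\kappa f)\log f=S^*$. Differentiation under the integral is allowed because $|\log f|$ grows at most quadratically, locally uniformly in $\kappa$. Since $\mathcal I$ is the entropy of $\by$ minus that of $\bW_T$, the first claim follows. Monotonicity gives $\kappa S^*\le\mathcal I$. Finally, the identity of Guo, Shamai \& Verd\'u (2005), valid for any signal with finite second moment, states that $\mathcal I(\kappa,T)=\frac\kappa2\int_0^T\cE(\kappa,t)\,dt$. \qed

\begin{lemma}[Nelson 1973; Borell 1982]\label{l2}
Let $\bxi,\bxi'$ be independent standard normal vectors, $\rho=\sqrt{1-\eps}$, and $Uf(\bxi)=E\{f(\rho\bxi+\sqrt\eps\,\bxi')\mid\bxi\}$. With norms taken under the standard normal law, $\|Uf\|_2\le\|f\|_{2-\eps}$. For nonnegative $f_1,f_2$, we have $E(f_1Uf_2)\ge\|f_1\|_{1-\rho}\|f_2\|_{1-\rho}$.
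\end{lemma}

We need three consequences. If $f,f_1,f_2$ take values in $[0,1]$, then
\begin{equation}\label{hyper1}
\|Uf\|_2^2\le(Ef)^{1+\eps/2},\qquad E(f_1Uf_2)\ge(Ef_1\,Ef_2)^{1/(1-\rho)}.
\end{equation}
If $f$ is any function that vanishes outside a set of probability at most $b\le1$, then H\"older's inequality gives
\begin{equation}\label{hyper2}
\|Uf\|_2^2\le b^{\eps/2}\|f\|_2^2.
\end{equation}

\begin{lemma}\label{l3}
Let $N'=N+A$, where the $N_v$ and $A_v$ are independent Poisson variables with means $\omega\mu_v$ and $(1-\omega)\mu_v$. For a bounded function $G=G(N')$ put $D_v=E\{G(N'+1_v)-G(N')\}$. Then $\sum_v\mu_vD_v^2\le\Var(G)$ and $\Var\{E(G\mid N)\}\le\omega\Var(G)$. For any set $B$,
\begin{equation*}
E\{E(G\mid N_{B^c})^2\}\le(EG)^2+\omega\sum_{v\notin B}\mu_vD_v^2+\omega^2EG^2.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof:} The monic Charlier polynomials for a Poisson variable $N'_v$ have exponential generating function $(1+s)^{N'_v}e^{-s\mu_v}$ and squared norms $l!\,\mu_v^l$. The conditional expectation of this function given $N_v$ is $(1+s)^{N_v}e^{-s\omega\mu_v}$. Expand $G$ in products of these polynomials. Conditioning on $N$ keeps the terms orthogonal and multiplies the squared norm of a term of total degree $l$ by $\omega^l$. Conditioning only on $N_{B^c}$ also deletes the terms that involve $B$. By (\ref{mecke}), the part of degree one is $\sum_vD_v(N'_v-\mu_v)$. All three claims follow. \qed

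\bigskip
\noindent\textbf{Proof of Theorem \ref{t1}:} We start with the last two assertions. The formula $\widetilde EG=\kappa^{-1}E\sum_uN_uG_u$ defines a probability measure. For $G_u=q_u/(\kappa w_u)$ we have $\widetilde E\log G=S^*-S$ and $\widetilde E(1/G)=E\sum_uw_u=1$. Jensen's inequality gives $S\le S^*$. The negative part of $\log G$ is at most $1/G$, so $\widetilde E(\log G)_+\le S^*-S+1$. Markov's inequality then gives (\ref{tail}).

For the main bound, choose $T_0$ so that $\Delta\ge2$. Put $N^M=N$ and $N^{i-1}=N^i+A^i$, and regard $N^i$ as a set of points counted with multiplicity. The same joint law is obtained by drawing $N^0$ with means $\kappa_0m_u$ and forming $N^i$ by keeping each point of $N^{i-1}$ independently with probability $\theta$. Let $\cF_i$ be generated by $N^0,\dots,N^i$ and $(\bW_t)_{t\le i\Delta}$. By (\ref{working}),
\begin{equation*}
\bY_i=\Delta\bs_i+\bW_{i\Delta}-\bW_{(i-1)\Delta},\qquad \bs_i=\sum_{v\in N^{i-1}}c_v\bx_v,
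\end{equation*}
where $c_v=1$ if $v$ is kept and $c_v=-\theta/(1-\theta)$ otherwise. Given $\cF_{i-1}$, the $c_v$ are independent with mean zero and variance $\theta/(1-\theta)\le2\theta$, and they are independent of the Brownian increment. Both $w^{i-1}$ and $\bP_i$ are $\cF_{i-1}$-measurable.

Fix $i$, write $\br_u=\bP_i\bx_u$, and define
\begin{equation*}
b_i=\frac1{\kappa_{i-1}}E\sum_{v\in N^{i-1}}\|\br_v\|^2,\qquad S_i=\frac1{\kappa_i}E\sum_{v\in N^i}\log\frac{w^i_v}{m_v}.
\end{equation*}
Then $S_0=0$ and $S_M=S$. Since $E(N^i\mid\cF_{i-1})=\theta N^{i-1}$ and $\kappa_i=\theta\kappa_{i-1}$,
\begin{equation}\label{incr}
S_i-S_{i-1}=\frac1{\kappa_i}E\sum_{v\in N^i}[\ell_{iv}]-E\Big(\frac{|N^i|}{\kappa_i}\log H_i\Big).
\end{equation}

\emph{The gain of the true effects.} For a kept point $v$,
\begin{equation*}
\ell_{iv}=\frac\Delta2\|\br_v\|^2+\Delta L_v+\ip{\br_v}{\bW_{i\Delta}-\bW_{(i-1)\Delta}},\qquad L_v=\sum_{v'\in N^{i-1},\,v'\ne v}c_{v'}\ip{\br_v}{\br_{v'}}.
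\end{equation*}
Let $\bP^0$ project onto the eigenvectors of $\kappa_{i-1}\bGamma(m)$ with eigenvalues at most $\eta$. It is not random, and $\bP_i=\bP_i\bP^0$. With sums over the points of $N^{i-1}$,
\begin{equation*}
\sum_{v,v'}\ip{\br_v}{\br_{v'}}^2=\Big\|\bP_i\Big(\sum_v\bP^0\bx_v\bx_v^T\bP^0\Big)\bP_i\Big\|_F^2\le\sum_{v,v'}\ip{\bP^0\bx_v}{\bP^0\bx_{v'}}^2.
\end{equation*}
The right side has expectation at most $\kappa_{i-1}+\tr[\{\kappa_{i-1}\bP^0\bGamma(m)\bP^0\}^2]\le2\kappa_{i-1}$. Hence $E\sum_vL_v^2\le4\theta\kappa_{i-1}$. Given $\cF_{i-1}$, $L_v$ is independent of $c_v$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\frac1{\kappa_i}E\sum_{v\in N^i}|L_v|=\frac1{\kappa_{i-1}}E\sum_{v\in N^{i-1}}|L_v|\le2\sqrt\theta.
\end{equation*}
The map $[\,\cdot\,]$ is 1-Lipschitz and fixes $\Delta\|\br_v\|^2/2$. Therefore the first term of (\ref{incr}) is at least $\Delta b_i/2-2\Delta\sqrt\theta-\sqrt\Delta=\Delta b_i/2-3\sqrt\Delta$.

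\emph{The normalizing constant.} Given $\cF_{i-1}$ and $N^i$, the mean of $\exp(\ell_{iu})$ is $\exp(\Delta\ip{\br_u}{\bs_i})$. Use $\exp([\ell])\le1+\exp(\ell)$ when $\Delta\ip{\br_u}{\bs_i}\le1$, and $\exp([\ell])\le e^\Delta$ otherwise. This gives
\begin{equation*}
E(H_i\mid\cF_{i-1},N^i)\le1+e+e^\Delta\Delta^2\sum_uw^{i-1}_u\ip{\br_u}{\bs_i}^2\le1+e+\frac{\|\bs_i\|^2}{\kappa_{i-1}},
\end{equation*}
because $\kappa_{i-1}\bP_i\bGamma(w^{i-1})\bP_i$ has norm at most $\eta$. As $E\|\bs_i\|^2\le\kappa_{i-1}$, we get $EH_i\le5$. Also $|\log H_i|\le\Delta$, and $|N^i|$ is Poisson with mean $\kappa_i\ge T\ge\Delta^2$. So the last expectation in (\ref{incr}) is at most $\log5+\Delta\kappa_i^{-1/2}\le3$. We conclude that
\begin{equation}\label{gain}
S_i-S_{i-1}\ge\Delta b_i/2-3\sqrt\Delta-3.
\end{equation}

\emph{The same quantity bounds the Bayes prediction error.} Consider the path $\by^i_t=t\bx(N^i)+\bW_t$, $t\ge0$, from the model with intensity $\kappa_i$. Put $t=(i-1)\Delta$. The vectors $\bY_1,\dots,\bY_{i-1}$, and hence $\bP_i$, are functions of this path up to time $t$ and of $A^1,\dots,A^i$. These counts are independent of $(N^i,\bW)$. Thus
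\begin{equation*}
\kappa_i\bP_i\bar\bx+(\bI-\bP_i)\,\frac{\by^i_{t+\sqrt T}-\by^i_t}{\sqrt T}
\end{equation*}
is a randomized estimator of $\bx(N^i)$ based on the path up to time $t+\sqrt T$. The Brownian increment is independent of $\bP_i$, so the mean squared error is
\begin{equation*}
E\|\bP_i\{\bx(N^i)-\kappa_i\bar\bx\}\|^2+E(\dim V_i)/\sqrt T.
\end{equation*}
We have $\bx(N^i)-\kappa_i\bar\bx=\theta\{\bx(N^{i-1})-\kappa_{i-1}\bar\bx\}+(1-\theta)\bs_i$, and $\bs_i$ has mean zero given $\cF_{i-1}$. The first term is therefore at most $\theta^2\kappa_{i-1}+\theta(1-\theta)\kappa_{i-1}b_i\le\kappa_i(\theta+b_i)$. Counting eigenvalues by the trace gives $\dim V_i\le2\kappa_{i-1}/\eta$. Since $e^\Delta\le T^{1/4}$, the second term is at most $2\kappa_i\Delta^3T^{-1/4}\le\kappa_i\theta$ once $T_0$ is large. Hence
\begin{equation}\label{predict}
\cE\big(\kappa_i,(i-1)\Delta+\sqrt T\big)\le b_i+2\theta.
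\end{equation}

\emph{Averaging.} Summing (\ref{gain}) and using (\ref{predict}),
\begin{equation*}
S(\kappa,T)\ge\frac\Delta2\sum_{i=1}^M\cE\big(\kappa_i,(i-1)\Delta+\sqrt T\big)-M(3\sqrt\Delta+4).
\end{equation*}
Let $\bar\cE(t)$ be the average of $\cE(\kappa,t)$ when $\log\kappa$ is uniform on the interval in the theorem. The difference $\log\kappa_i-\log\kappa$ does not depend on $\kappa$ and is at most $M\log\Delta$. So the average of $\cE(\kappa_i,t)$ is at least $\bar\cE(t)-M(\log\Delta)/L$. Because $\bar\cE$ is nonincreasing with values in $[0,1]$,
\begin{equation*}
\Delta\sum_{i=1}^M\bar\cE\big((i-1)\Delta+\sqrt T\big)\ge\int_0^T\bar\cE(t)\,dt-\sqrt T.
\end{equation*}
By Lemma \ref{l1}, the average of $S^*$ is at most $\frac12\int_0^T\bar\cE$. The average of $S^*-S$ is therefore at most
\begin{equation*}
\frac{\sqrt T}2+M(3\sqrt\Delta+4)+\frac{TM\log\Delta}{2L}.
\end{equation*}
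Since $M=T/\Delta$ and $(\log T)/8\le\Delta\le(\log T)/4$, this proves Theorem \ref{t1}. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p1}:} As $\tr(\bX^T\bX)\le p$, Step 1 removes $d\le kp^{\zeta/2}$ directions. Work in $\cM(\kappa,T')$ with $\kappa\le p$, and mark quantities based on the projected data by a tilde. Then $\widetilde q_u$ is the conditional expectation of $q_u$ given the projected data. Using $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$,
\begin{equation*}
S^*-\widetilde S^*=\frac1\kappa\sum_uE\Big(q_u\log\frac{q_u}{\widetilde q_u}\Big)\ge\frac1\kappa\sum_uE\big(\sqrt{q_u}-\sqrt{\widetilde q_u}\big)^2.
\end{equation*}
Next, $(a-b)^2\le|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)^3$. By Jensen's inequality, $E(\sqrt{q_u}+\sqrt{\widetilde q_u})^6\le64EN_u^3\le320\kappa m_u$. The Cauchy--Schwarz inequality now bounds the difference of the two Bayes risks:
\begin{equation}\label{riskdiff}
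\frac1\kappa\sum_uE(q_u-\widetilde q_u)^2\le C(S^*-\widetilde S^*)^{1/2}.
\end{equation}

The difference $\mathcal I-\widetilde{\mathcal I}$ is the conditional information in the $d$ removed coordinates. Each has variance at most $T'(1+T'\kappa)$ and contains independent noise of variance $T'$. The Gaussian bound on entropy gives $\mathcal I-\widetilde{\mathcal I}\le(d/2)\log(1+T'\kappa)$. By Lemma \ref{l1} and the nonnegativity of $S^*-\widetilde S^*$,
\begin{equation*}
\int_{kp^\zeta}^{kp^{2\zeta}}(S^*-\widetilde S^*)\frac{d\kappa}\kappa\le\frac{(\mathcal I-\widetilde{\mathcal I})(kp^{2\zeta},T')}{kp^\zeta}\le Cp^{-\zeta/2}\log p.
\end{equation*}
Together with (\ref{riskdiff}) and Jensen's inequality, this proves the proposition. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p2}:} Fix $u\in J$. Write $B=B_u$, $F=F_u$ and $\omega=k/K\in[p^{-2\zeta},p^{-\zeta}]$. For small $\eps$ and large $p$, the assumed accuracy gives $u\in B$ and
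\begin{equation}\label{facts}
\begin{gathered}
\omega a_u\le2\pi p^{2\gamma},\qquad a_u\le p^{-\vt/2},\qquad a_{uu}\ge\eps/2,\\
a_{uv}\ge p^{-\nu}/2\quad(v\in B),\qquad a_{uv}\le2p^{-\nu}\quad(v\notin B).
\end{gathered}
\end{equation}
By Lemma \ref{l3}, $\sum_vKm_v(a_{uv}-a_u)^2\le a_u$. Each $v\in B$ contributes at least $Kp^{-1-2\nu}/C$ to the sum. Hence $|B|\le Cp^{2\nu+2\gamma}\le p^{3\nu}$.

Write $\by=T\bx(N)+\sqrt T\bxi$. Then (\ref{degrade}) reads $\by'=T'\bx(N')+\sqrt{T'}\bg$ with $\bg=\rho\bxi+\sqrt\eps\,\bxi'$, so we may regard $F$ as a function $F(N',\bg)$. Let $\Omega$ be the event $\{\widehat h_u\ge p^{-\gamma}\}$. By Hoeffding's inequality, $|\widehat h_u-h_u(\by)|\le p^{-2}$ except with probability $2e^{-2p}$, whatever the value of $\by$. We prove two bounds:
\begin{equation}\label{two}
E(N_u;\Omega^c)=o(\pi),\qquad P\{\Omega,\ N(B)=0\}=o(\pi).
\end{equation}

\emph{The first bound.} By (\ref{mecke}), it suffices to show that $P\{h_u(\by+T\bx_u)\le2p^{-\gamma}\}=o(1)$. We have $h_u(\by+T\bx_u)=Uf(\bxi)$, where $f(\bg)$ is the average of $F(N+A+1_u,\bg)$ over $A$. The Gaussian mean of $f$ is a function of $N$. It has expectation $a_{uu}\ge\eps/2$ and, by Lemma \ref{l3}, variance at most $\omega$. So it is at least $\eps/4$ with probability $1-o(1)$. For such $N$, apply the second inequality in (\ref{hyper1}) with $f_2=f$ and $f_1=I(Uf\le2p^{-\gamma})$. It gives $Ef_1\le(4/\eps)(2p^{-\gamma})^{1-\rho}=o(1)$, as required.

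\emph{The second bound.} Let $\bar h=E(F\mid N_{B^c},\bxi)$. The counts in $B$ are independent of $(N_{B^c},\bxi)$, and $P\{N(B)=0\}\ge1/2$. Thus $\bar h\ge h_u(\by)/2$ when $N(B)=0$, and
\begin{equation}\label{markov}
P\{\Omega,\ N(B)=0\}\le16p^{2\gamma}E\bar h^2+2e^{-2p}.
\end{equation}
For fixed $\bg$, let $f_0(\bg)=EF(N',\bg)$, $f_v(\bg)=EF(N'+1_v,\bg)$ and $D_v=f_v-f_0$. Apply Lemma \ref{l3} to $E(F\mid N',\bxi)$ for each $\bxi$, and integrate over $\bxi$:
\begin{equation}\label{chaos}
E\bar h^2\le\|Uf_0\|_2^2+\omega\sum_{v\notin B}Km_v\|UD_v\|_2^2+\omega^2a_u.
\end{equation}
By (\ref{hyper1}), the first term is at most $a_u^{1+\eps/2}$.

For the sum, let $\delta=p^{-\nu/2}$ and $O_v=\{\bg:\max(f_0,f_v)>\delta\}$. For $v\notin B$, (\ref{facts}) and Markov's inequality show that $O_v$ has probability at most $3\delta$. Lemma \ref{l3} gives $\sum_vKm_vD_v(\bg)^2\le f_0(\bg)$ for each $\bg$. By (\ref{hyper2}),
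\begin{equation}\label{smallset}
\sum_{v\notin B}Km_v\|U(D_vI_{O_v})\|_2^2\le(3\delta)^{\eps/2}a_u.
\end{equation}

To treat the remainder, fix $\bg$ and let $\sum'$ run over those $v\notin B$ with $\bg\notin O_v$. Put
\begin{equation*}
\sigma^2=\sum\nolimits'Km_vD_v^2,\qquad \Psi=\sum\nolimits'D_v(N'_v-Km_v).
\end{equation*}
If the sum is not empty, then $\sigma^2\le f_0\le\delta$ and every $|D_v|$ in it is at most $\delta$. Hence
\begin{equation*}
E\Psi^4=3\sigma^4+\sum\nolimits'Km_vD_v^4\le4\delta\sigma^2.
\end{equation*}
By (\ref{mecke}) and H\"older's inequality, $\sigma^2=E(F\Psi)\le f_0^{3/4}(4\delta\sigma^2)^{1/4}$. It follows that $\sigma^2\le2\delta^{1/3}f_0$. Integrating over $\bg$, and using that $U$ is a contraction,
\begin{equation}\label{levelone}
\sum_{v\notin B}Km_v\|U(D_vI_{O_v^c})\|_2^2\le2\delta^{1/3}a_u.
\end{equation}
Combining (\ref{facts}) and (\ref{chaos})--(\ref{levelone}),
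\begin{equation*}
p^{2\gamma}E\bar h^2\le C\pi p^{4\gamma}\big(p^{2\zeta-\eps\vt/4}+p^{-\nu\eps/4}+p^{-\nu/6}+p^{-\zeta}\big).
\end{equation*}
Since $\zeta=\eps^2$, $\nu=\eps^3$ and $\gamma=\eps^5$, this is $o(\pi)$ for small $\eps$. With (\ref{markov}), the proof of (\ref{two}) is finished.

\emph{Comparison with the oracle.} On $\Omega^c$ we have $\hq_u=0$, and $E(q^*_u;\Omega^c)=E(N_u;\Omega^c)=o(\pi)$. The event $\Omega\cap\{N(B)=0\}$ contributes $o(\pi)$ by (\ref{two}). When $N(B)\ge2$, $|\hq_u-q^*_u|\le N(B)\{N(B)-1\}$, which has expectation at most $(\pi|B|)^2=o(\pi)$.

It remains to treat $\Omega\cap\{N(B)=1\}$. There $q^*_u=Q_u(\by-T\bx(N_{B^c}),T)$. The exponents in $q^*_u$ and $\hq_u$ differ by at most
\begin{equation*}
\Lambda=T\max_{v\in B}\big|\ip{\bx_v}{\bx(N_{B^c})-k\bar\bx}\big|,
\end{equation*}
so $|\hq_u-q^*_u|\le|\log(\hq_u/q^*_u)|\le2\Lambda$. Each inner product has mean at most $\pi|B|$ in absolute value. Its variance is at most $\pi\|\widetilde\bX\|^2\le p^{-\zeta/2}$, by Step 1. Since $\Lambda$ is independent of $N(B)$, the contribution of this event is at most
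\begin{equation*}
2\pi|B|\,E\Lambda\le2\pi T\big(\pi|B|^2+|B|^{3/2}p^{-\zeta/4}\big)=o(\pi).
\end{equation*}
This proves Proposition \ref{p2}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{t2}:} By Hoeffding's inequality, the accuracy assumption in Proposition \ref{p2} fails with probability $O(p^2e^{-2p})$, which contributes $o(1)$ to the risk. Condition on $z$ and on accurate estimates. Let $q'_u=E(N'_u\mid\by')$ be the Bayes rule in the projected and degraded model. We compare its risk with that of $\hq$, one effect at a time.

Take $u\in J$ and $B=B_u$. Let $\psi_u(t)=EQ_u(t\bx_u+\bW_t,t)$ and $m(B)=\sum_{v\in B}m_v$. In the model with exactly one effect, drawn from $B$ with probabilities proportional to $m$, the second moment of the posterior probability of $u$ is $m_u\psi_u(t)/m(B)$. The posterior is a martingale in $t$, so $\psi_u$ is nondecreasing. Furthermore,
\begin{equation}\label{single}
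E\{(q^*_u)^2;N(B)=1\}=E\{N_uq^*_u;N(B)=1\}=km_ue^{-km(B)}\psi_u(T).
\end{equation}
Because $0\le\hq_u\le1$,
\begin{equation*}
2q^*_u\hq_u-\hq_u^2\ge(q^*_u)^2I\{N(B)=1\}-2|\hq_u-q^*_u|.
\end{equation*}
Proposition \ref{p2} and (\ref{single}) therefore give
\begin{equation*}
k^{-1}E(\hq_u-N_u)^2=k^{-1}\big\{EN_u^2-E(2q^*_u\hq_u-\hq_u^2)\big\}\le m_u\{1-\psi_u(T)+o(1)\}.
\end{equation*}
In the degraded model, revealing $N'_{B^c}$ and $N'(B)$ can only reduce the Bayes risk. Apply (\ref{single}) with $(K,T')$ in place of $(k,T)$. The event $N'(B)\ge2$ adds at most $2\{Km(B)\}^2=o(Km_u)$ to the second moment of the oracle. Hence
\begin{equation*}
K^{-1}E(q'_u-N'_u)^2\ge m_u\{1-\psi_u(T')-o(1)\}\ge m_u\{1-\psi_u(T)-o(1)\}.
\end{equation*}

For $u\notin J$, we have $k^{-1}E(\hq_u-N_u)^2=m_u\{1+o(1)\}$ and $K^{-1}E(q'_u-N'_u)^2\ge m_u-K^{-1}E(N'_uq'_u)$. Summing over all $u$, the conditional risk of $\hq$ is at most
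\begin{equation}\label{split}
\widetilde\cR^*\big(\vt-z,(1-\eps)r\big)+\frac1K\sum_{u\notin J}E(N'_uq'_u)+o(1).
\end{equation}
Let $w$ be the first-stage output for $\by'$. Then
\begin{equation*}
q'_u\le(q'_u-1)_++p^{-\gamma/2}+I(Kw_u\ge p^{-\gamma})+I(q'_u\ge p^{\gamma/2}Kw_u).
\end{equation*}
We bound the contributions of these four terms to the sum in (\ref{split}).
\begin{itemize}
\item By convexity, $E\{N'_u(q'_u-1)_+\}=E\{q'_u(q'_u-1)_+\}\le E\{N'_u(N'_u-1)\}=(Km_u)^2$. So the first term contributes at most $K/p=o(1)$.
\item The second contributes at most $p^{-\gamma/2}$.
\item The third contributes $\sum_{u\notin J}m_ua_{uu}$, by (\ref{mecke}). If $u\notin J$, then $a_{uu}\le2\eps$ or $a_u\ge Kp^{2\gamma-1}/2$. As $w$ is a probability vector, $\sum_ua_u\le Kp^\gamma$, so the second case holds for at most $2p^{1-\gamma}$ effects. The contribution is at most $2\eps+2p^{-\gamma}$.
\item By (\ref{tail}), the fourth contributes at most $2\{S^*(K,T')-S(K,T')+1\}/(\gamma\log p)$, with scores computed for $\widetilde\bX$. This design does not depend on $z$. Theorem \ref{t1}, with $\kappa_*=kp^\zeta$ and $L=\zeta\log p$, shows that the average over $z$ is $o(1)$.
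\end{itemize}
Averaging (\ref{split}) over $z$ and applying Proposition \ref{p1} proves (\ref{oracle}).

Finally, for $z\le2\eps^2$ the map $(\vt,r)\mapsto(\vt-z,(1-\eps)r)$ has Jacobian $1-\eps$. The part of the image of $\cK$ that lies outside $\cK$ has area $O(\eps)$. Since $0\le\cR^*\le1$, the integral over $\cK$ of the right side of (\ref{oracle}) is at most $\iint_\cK\cR^*+C\eps+o(1)$. By (\ref{regret}), this is (\ref{main}). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{t3}:} For $u=(j,a)$ let $\chi_u=I(j\in\hR)$, and put $\Xi=\sum_{u\in J}\chi_u(N_u-\hq_u)$. We first show that $E|\Xi|=o(k)$. As before, condition on $z$ and on accurate estimates $\widehat a$. Let $\cG_u$ be generated by $\by$, $N_{B_u^c}$, $N(B_u)$ and the randomization of the procedure. Then $q^*_u=E(N_u\mid\cG_u)$, and all the $\chi_v$ and $\hq_v$ are $\cG_u$-measurable. The variable $\Xi_u=\Xi-\sum_{v\in J\cap B_u}\chi_vN_v$ is also $\cG_u$-measurable, and $|\Xi-\Xi_u|\le N(B_u)$. Let $\phi(x)$ be the point of $[-1,1]$ nearest to $x$. By Proposition \ref{p2},
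\begin{align*}
E\{\Xi\,\phi(\Xi/k)\}&=\sum_{u\in J}E\big[\chi_u(N_u-q^*_u)\{\phi(\Xi/k)-\phi(\Xi_u/k)\}\big]+o(k)\\
&\le\frac2k\sum_{u\in J}E\{N_uN(B_u)\}+o(k)\le4+o(k).
\end{align*}
Since $|x|\le b+x\phi(x)/b$ for every $b\in(0,1]$, we get $E|\Xi|=o(k)$.

Let $N_{j\cdot}=\sum_aN_{(j,a)}$. We have $0\le N_{j\cdot}-I(\beta_j\ne0)\le N_{j\cdot}(N_{j\cdot}-1)$, and the upper bounds have total expectation $p\pi^2=o(k)$. Hence
\begin{equation}\label{vhat}
E\Big|\hV(\hR)-V(\hR)-\sum_{u\notin J}\chi_uN_u\Big|=o(k).
\end{equation}
In particular, $E\{V(\hR)-\hV(\hR)\}_+=o(k)$. If $\FDP(\hR)>\alpha$, then $V(\hR)-\hV(\hR)>(\alpha-\alpha'')\eps k$. Markov's inequality gives (a).

For (b), note that $(1-\alpha)E|\hR|\le E\sum_u\hq_u\le k+o(k)$, by Proposition \ref{p2}. Since $\hq_u=0$ outside $J$, the Cauchy--Schwarz inequality gives
\begin{equation*}
E\sum_{u\notin J}\chi_uN_u=E\sum_{u\notin J}\chi_u(q_u-\hq_u)\le\big(|\mathcal A|\,E|\hR|\cdot k\,\Reg\big)^{1/2}.
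\end{equation*}
Together with (\ref{vhat}), this proves (b).

For (c), let $R'$ be any competing procedure. Put $b=(\alpha-\alpha')/4$ and $D^2=\sum_j(\hq_{j\cdot}-q_{j\cdot})^2$, so that $ED^2\le|\mathcal A|k\,\Reg$. Let $\Omega'$ be the event on which
\begin{equation*}
P\{\FDP(R')>\alpha'\mid\bY,R'\}\le b,\qquad|R'|\ge\eps k,\qquad D^2\le b^2|R'|.
\end{equation*}
The first condition fails with probability at most $\delta_p/b$. The total number of effects has second moment $k^2+k$. So the expected number of true discoveries of $R'$ outside $\Omega'$ is at most $o(k)+\eps k+ED^2/b^2$.

On $\Omega'$, the first condition gives $\sum_{j\in R'}q_{j\cdot}\ge(1-\alpha'-b)|R'|$. The third then gives $\sum_{j\in R'}\hq_{j\cdot}\ge(1-\alpha'')|R'|$. The $|R'|$ top-ranked variants satisfy the same inequality, so they are contained in $\hR$. Therefore, on $\Omega'$,
\begin{equation*}
\sum_{j\in R'}q_{j\cdot}\le\sum_{j\in\hR}\hq_{j\cdot}+D|R'|^{1/2}\le\sum_{j\in\hR}\hq_{j\cdot}+D\Big(\frac{\sum_jq_{j\cdot}}{1-\alpha}\Big)^{1/2}.
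\end{equation*}
The expectation of the left side on $\Omega'$ bounds the expected number of true discoveries of $R'$ on that event. On the right, the first term has expectation at most $k\,\Pow(\hR)+o(k)$ by (\ref{vhat}), and the second at most $Ck\sqrt\Reg$. Since $\Reg\le2$ for large $p$ by (\ref{oracle}), part (c) follows. The last assertion of the theorem follows from (\ref{main}) and the Cauchy--Schwarz inequality. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barber, R. F. \& Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

Barbier, J. \& Krzakala, F. (2017). Approximate message-passing decoder and capacity achieving sparse superposition codes. \emph{IEEE Trans. Inform. Theory} 63, 4894--4927.

Benjamini, Y. \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

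Benjamini, Y. \& Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 225--234.

Cand\`es, E. J. \& Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.} 37, 2145--2177.

Chandrasekaran, G., Meka, R. \& Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Donoho, D. \& Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.

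Fan, J., Han, X. \& Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.

Fithian, W. \& Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

Gamarnik, D. \& Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 880--903.

Ghosh, P. \& Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

Guo, D., Shamai, S. \& Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.

Han, X., Gu, W. \& Fan, J. (2010). Control of the false discovery rate under arbitrary covariance dependence. arXiv:1012.4397.

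Heller, R. \& Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. Roy. Statist. Soc. B} 83, 133--155.

Ji, P. \& Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.} 40, 73--103.

Jin, J., Zhang, C.-H. \& Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2723--2772.

Ke, Z. T., Jin, J. \& Fan, J. (2014). Covariate assisted screening and estimation. \emph{Ann. Statist.} 42, 2202--2242.

Ke, Z. T. \& Yang, F. (2017). Covariate assisted variable ranking. arXiv:1705.10370.

Keevash, P., Lifshitz, N., Long, E. \& Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37, 245--279.

Kumar, S., Sarkar, P., Tian, K. \& Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

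Kumar, S., Sarkar, P., Tian, K. \& Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

M\'easson, C., Montanari, A., Richardson, T. \& Urbanke, R. (2009). The generalized area theorem and some of its consequences. \emph{IEEE Trans. Inform. Theory} 55, 4793--4821.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

Sun, W. \& Cai, T. T. (2009). Large-scale multiple testing under dependence. \emph{J. Roy. Statist. Soc. B} 71, 393--424.

Wang, G., Sarkar, A., Carbonetto, P. \& Stephens, M. (2020). A simple new approach to variable selection in regression, with application to genetic fine mapping. \emph{J. Roy. Statist. Soc. B} 82, 1273--1300.

Yang, Y., Wainwright, M. J. \& Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532.

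Zhang, Y., Wainwright, M. J. \& Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proc. 27th Conference on Learning Theory}, 921--948.

\endgroup
\end{document}
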